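# Computing the Integer Points of a Polyhedron with a Number of Cells Depending Only on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polyhedron $K\subseteq\mathbb R^d$ defined by $m$ inequalities with integer coefficients of absolute value at most $L$. R.-J. Jing and M. Moreno Maza partition its integer points into *cells*, each described, after a change of variables, by a system on which back-substitution never fails. Their algorithm may return $\Omega(L)$ cells, even in the plane. We prove that $d^{O(d^2)}$ cells always suffice, and we compute them within $d^{O(d^2)}(m\log L)^{O(1)}$ bit operations. Our changes of variables are integral and non-singular, but need not be unimodular. If unimodular ones are required, we obtain $d^{O(d^2)}m^{\lfloor d/2\rfloor}$ cells, again independently of $L$. For bounded $K$, these unimodular cells have one lower and one upper bound per variable, and for such cells the exponent of $m$ is optimal.

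## 1 Introduction

Several tasks in the analysis of computer programs require a description of all the integer solutions of a system of linear inequalities. A convenient description is a list of for-loop nests which visit every solution once and never enter an empty loop. In [9], R.-J. Jing and M. Moreno Maza obtain such a description from the Omega Test of W. Pugh [15]. Their main theorem states that their procedure, IntegerSolve, terminates and decomposes the integer points of a rational polyhedron into systems in which every partial integer solution extends to the next variable. We call these pieces *cells*, see Sect. 4.1. In [10], under additional assumptions, they give a running time which is exponential in $d$ and polynomial in $m$ and $L$, hence exponential in the bit size of the coefficients.

Other descriptions of the integer points are known. The Presburger cells of R. Cluckers [3], the unambiguous semilinear sets of D. Chistikov and C. Haase [2], and the formulas produced by the quantifier elimination of C. Haase et al. [8] all have a number of components which depends on the coefficients. In fixed dimension, A. Barvinok [1] computes a signed sum of polynomially many rational functions. M. Goemans and T. Rothvoss [6] cover the integer points of a polytope by possibly overlapping parallelepipeds, whose number is polynomial in $m$ and $\log L$.

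Bounds depending on $d$ alone are classical when one looks for a single point. They hold for the branching of H. W. Lenstra [14], and for the number of candidate solutions per parameter region in the work of R. Kannan [11] and of F. Eisenbrand and G. Shmonin [5]. Solutions can also be listed one by one with fixed-parameter delay [4]. We are not aware of an earlier decomposition of the whole solution set into a number of cells independent of $L$.

Let us illustrate the problem with the following triangle, where $k\ge 3$:

$$\begin{cases} kx-(k+1)y\le 0\\ -(k+1)x+(k+2)y\le 0\\ x-y\le k-2.\end{cases}$$

The unimodular substitution $x=(k+2)t_1+(k+1)t_2$, $y=(k+1)t_1+kt_2$ turns it into a single cell:

$$\begin{cases}0\le t_1\le k-2-t_2\\ 0\le t_2\le k-2.\end{cases}$$

In contrast, IntegerSolve eliminates $x$ or $y$. Its dark shadow then requires $y\ge k(k-1)$ or $x\ge k(k+1)$, respectively, and no point of the triangle satisfies either condition. Thus every piece comes from the grey shadow and lies on a line. There are $k(k-1)/2$ integer points, at most $k-1$ of them on a line, so at least $k/2$ pieces are returned.

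In general, we use different directions of elimination in different parts of $K$. We cut $K$ into slabs along a direction of minimal lattice width, and each slab into *sweeps*. A sweep is a convex piece whose points can all travel along one integer vector, without leaving the piece, until they reach the end of the slab. Its integer points are then generated by a few slices of dimension $d-1$.

The difficulty is disjointness. Near the boundary of $K$ the vectors must point inward, so the trajectories of neighboring pieces tend to collide. We prevent this by tilting the walls between the pieces (Lemma 5).

With respect to [9, 10], we obtain the following.

1. The integer points of every rational polyhedron can be partitioned into $d^{O(d^2)}$ cells, whatever $m$ and $L$ are. These cells may lie in cosets of proper sublattices of $\mathbb Z^d$.
2. This partition is computed within $d^{O(d^2)}(m\log L)^{O(1)}$ bit operations, with no assumption on the polyhedron (Theorem 1).
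3. If each cell must consist of all the integer points of some polyhedron, as in the output of IntegerSolve, then $d^{O(d^2)}m^{\lfloor d/2\rfloor}$ cells suffice (Theorem 2). For polytopes, these cells have $2d$ inequalities, and for such cells the exponent $\lfloor d/2\rfloor$ cannot be lowered (Proposition 4).

The constants are large and we make no claim of practical efficiency.

## 2 Polyhedral Sets

This section gathers the convexity tools that we need. We refer to [7, 16] for background, and in particular for linear programming and the bit size of vertices.

**Notation 1** *The polyhedron $K\subseteq\mathbb R^d$ is given by $\mathbf A\mathbf x\le\mathbf b$, with $m\ge1$ rows and integer entries of absolute value at most $L\ge2$. In estimates we assume $d\ge2$, and all implied constants are absolute. We put $n=d-1$ and $\kappa_0=3(d+1)^2$. The maximum norm is $\|\cdot\|$ and its unit ball is $B$. We write $S\preceq S'$ if $S'$ contains a translate of $S$.*

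A *region* is a set defined by finitely many weak or strict rational linear inequalities. When only its integer points matter, we clear denominators and replace each $\mathbf a^T\mathbf x<b$ by $\mathbf a^T\mathbf x\le b-1$. The *width* of a compact set along a linear form is the difference between the maximum and the minimum of the form on that set.

A computation on $m$ inequalities and numbers of bit size at most $\beta$ is *cheap* if it takes $2^{O(d^2)}(m\beta)^{O(1)}$ bit operations and returns numbers of bit size $d^{O(1)}\beta$. Solving a linear program is cheap. So is composing a bounded number of cheap computations, or running $d^{O(d)}$ of them side by side.

The first part of the next lemma is the rounding procedure of H. W. Lenstra [14].

**Lemma 1.** *Let $S\subseteq\mathbb R^k$, with $1\le k\le d$, be a full-dimensional rational polytope.*

1. *One can cheaply compute a point $\mathbf c$ and a non-singular matrix $U$ such that $\mathbf c+UB\subseteq S\subseteq\mathbf c+\kappa_0UB$. We call $(\mathbf c,U)$ a* rounding *of $S$.*
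2. *If $\varepsilon B\not\preceq S$, one can cheaply compute an affine function $z(\mathbf y)=\boldsymbol\ell^T\mathbf y+z_0$ with $\|\boldsymbol\ell\|_1=1$ and $|z|\le\kappa_0\varepsilon$ on $S$.*

*Proof.* Find affinely independent vertices $\mathbf p_0,\dots,\mathbf p_k$ of $S$. As long as some vertex has its $i$-th barycentric coordinate larger than $2$ in absolute value, substitute that vertex for $\mathbf p_i$. Each exchange at least doubles the volume of the simplex, so there are polynomially many. At the end, let $\mathbf c$ be the centroid and let $U$ have columns $(\mathbf p_i-\mathbf p_0)/(k+1)^2$. The barycentric coordinates are non-negative on $\mathbf c+UB$, and they lie in $[-2,2]$ on $S$. This gives both inclusions.

If $\varepsilon B\not\preceq S$, then $\varepsilon B\not\subseteq UB$. Hence some row $\boldsymbol\ell_0^T$ of $U^{-1}$ has $\|\boldsymbol\ell_0\|_1>1/\varepsilon$. Take $z=\boldsymbol\ell_0^T(\mathbf y-\mathbf c)/\|\boldsymbol\ell_0\|_1$. □

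**Slices and slabs.** Assume that $K$ is a full-dimensional polytope and write $\mathbf x=(\mathbf x',x_d)$. The *height* of $\mathbf x$ is $h(\mathbf x)=x_d-\min_Kx_d$, and we denote its range on $K$ by $[0,N]$. The heights of the points of $\mathbb Z^d$ are the *lattice heights*. The *slice* $K_s\subseteq\mathbb R^n$ is the set of the $\mathbf x'$ with $\mathbf x\in K$ and $h(\mathbf x)=s$. For $0\le s\le s'\le N$, the *slab* $K[s,s']$ is $\{\mathbf x\in K\mid s\le h(\mathbf x)\le s'\}$.

**Lemma 2.** *The following properties hold.*

1. *For $0\le s<s'\le N$, we have $\frac{s}{s'}K_{s'}\preceq K_s$ and $\frac{N-s'}{N-s}K_s\preceq K_{s'}$. In particular, $K_s\preceq2K_{N/2}$ for all $s\in[0,N]$.*
2. *For $0\le s<s'\le N$, we have $\frac{s'-s}{N}K\preceq K[s,s']$.*
3. *If a convex body $S\subseteq\mathbb R^n$ has width $W>0$ along a linear form, and a compact subset has width at most $w$ along that form, then the subset has volume at most $n(w/W)\operatorname{vol}(S)$.*

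*Proof.* For 1, apply homotheties centered at a lowest and a highest point of $K$. For 2, we may assume $s'-s<N$. Apply the homothety of ratio $(s'-s)/N$ centered at a point of $K$ of height $sN/(N-s'+s)$.

For 3, scale the form to Euclidean norm $1$. Over any section $S'$ of $S$ by a level set, the body $S$ contains two pyramids of total height $W$. Thus $\operatorname{vol}_{n-1}(S')\le n\operatorname{vol}(S)/W$, and we integrate. □

## 3 Integer Directions in a Slab

We show that, in suitable coordinates, directions can be approximated by integer vectors whose last coordinate is bounded in terms of $d$ and the precision. We rely on the algorithm of A. K. Lenstra, H. W. Lenstra and L. Lovász [13]. For a rational lattice of rank $k$, it computes in polynomial time a *reduced basis* $\mathbf r_1,\dots,\mathbf r_k$. The Gram-Schmidt coefficients of this basis are at most $1/2$ in absolute value, and its Gram-Schmidt vectors satisfy

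$$\|\mathbf r_j\|_2\le2^{(k-1)/2}\|\mathbf r_i^*\|_2\qquad(j\le i).\tag{1}$$

**Definition 1.** *A full-dimensional polytope $K$ is* normalized *if its width along every non-zero integer linear form is at least its width $N$ along $x_d$.*

**Lemma 3.** *One can cheaply compute a unimodular change of coordinates which normalizes a given full-dimensional rational polytope.*

*Proof.* Let $(\mathbf c,U)$ be a rounding. The width along $\mathbf f\in\mathbb Z^d$ lies between $2\|U^T\mathbf f\|_1$ and $2\kappa_0\|U^T\mathbf f\|_1$. Take a reduced basis of $U^T\mathbb Z^d$. A non-zero $\mathbf f$ of minimal width satisfies $\|U^T\mathbf f\|_2\le\kappa_0\sqrt d\,\|\mathbf r_1\|_2$. By (1) and back-substitution, the coordinates of $U^T\mathbf f$ in that basis are at most $2^{O(d)}$ in absolute value.

We test these $2^{O(d^2)}$ candidates by linear programming. The best one is primitive, and the extended Euclidean algorithm makes it the last row of a unimodular matrix. □

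**Definition 2.** *A* frame *of a slab $K[s,s']$, with $s<s'$, is a rational coordinate system*

$$\mathbf y=U^{-1}(\mathbf x'-\mathbf c(h)),\qquad\tau=\frac{h-s}{s'-s},$$

*where $\mathbf c:\mathbb R\to\mathbb R^n$ is affine. It has* radius $\kappa$ *if $\|\mathbf y\|\le\kappa$ on the slab. A vector $\mathbf w\in\mathbb Q^n$ is a* velocity of step $p$ *if the vector with frame coordinates $(\mathbf w,1)$ is a positive multiple of some $\mathbf u\in\mathbb Z^d$ with $u_d=p$.*

**Lemma 4.** *Let $K$ be normalized and consider a frame of radius $\kappa$ of one of its slabs. Given $\mathbf w^*\in\mathbb Q^n$ and an integer $p\ge1$, one can cheaply compute a velocity $\mathbf w$ of step $p$ with $\|\mathbf w-\mathbf w^*\|\le4^d\kappa/p$.*

*Proof.* Put $H=s'-s$ and $\mathbf g=\mathbf c(s')-\mathbf c(s)$. In the original coordinates, $(\mathbf w,1)$ is the vector $(U\mathbf w+\mathbf g,H)$. Hence the velocities of step $p$ form a translate of $\frac1p\Lambda$, where $\Lambda=HU^{-1}\mathbb Z^n$.

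Let $\mathbf f\in\mathbb Z^n$ be non-zero, and choose $f_d\in\mathbb Z$ with $|\mathbf f^T\mathbf g+f_dH|\le H/2$. The width of the slab along $(\mathbf f,f_d)$ is at most $H/2+2\kappa\|U^T\mathbf f\|_1$. It is at least $H$, by Lemma 2(2) and Definition 1. Thus every non-zero vector of the dual lattice $H^{-1}U^T\mathbb Z^n$ has Euclidean norm at least $1/(4\kappa\sqrt n)$.

Take a reduced basis of $\Lambda$. The vector $\mathbf r_n^*/\|\mathbf r_n^*\|_2^2$ belongs to the dual lattice, so $\|\mathbf r_n^*\|_2\le4\kappa\sqrt n$. By (1), rounding coordinates in this basis approximates any point by a point of $\Lambda$ within $\frac n2\,2^{(n-1)/2}\cdot4\kappa\sqrt n\le4^d\kappa$. □

## 4 Integer Solutions of Linear Inequality Systems

Sect. 4.1 specifies the output of our algorithm and Sect. 4.2 defines sweeps. Sect. 4.3 to 4.6 describe the subroutines that construct sweeps; there, $K$ is a normalized polytope. The algorithm is stated and proved in Sect. 4.7.

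### 4.1 Representing the Integer Points

**Definition 3.** *Let $\mathbf M\mathbf t\le\mathbf v$ be an integer system in $\mathbf t=(t_1,\dots,t_d)$, where $\mathbf M$ has no zero row. Let $\Sigma_i$ consist of its inequalities involving $t_i,\dots,t_d$ only, so that $\Sigma_{d+1}$ is empty. The system is* extensible *if, for $1\le i\le d$, every integer solution $(t_{i+1},\dots,t_d)$ of $\Sigma_{i+1}$ extends to an integer solution of $\Sigma_i$. A* cell *is a set given as*

$$\{\mathbf P\mathbf t+\mathbf q\mid\mathbf t\in\mathbb Z^d,\ \mathbf M\mathbf t\le\mathbf v\},$$

*where the system is extensible, $\mathbf P\in\mathbb Z^{d\times d}$ is non-singular and $\mathbf q\in\mathbb Z^d$. The cell is* unimodular *if $\det\mathbf P=\pm1$.*

A cell is never empty, and each of its points comes from exactly one $\mathbf t$. A unimodular cell is the set of all the integer points of a polyhedron.

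*Remark 1.* A partition into cells gives a decomposition in the sense of [9, Definitions 2 and 3], the $t_i$ being auxiliary unknowns. Consistency and extensibility are part of Definition 3. For a bounded cell, every $t_i$ has lower and upper bounds, so $\mathbf M$ has the block form required in [9], with blocks of one column.

For an unbounded cell, [9] also asks that unbounded variables come last. To meet this convention, add an auxiliary variable $t_{d+1}\ge1$ and the inequalities $|t_i|\le C_it_{d+1}$, choosing $C_d,\dots,C_1$ large enough in this order. This preserves extensibility and the set of points described.

### 4.2 Sweeps

**Definition 4.** *Let $\mathbf u\in\mathbb Z^d$ with $u_d\ne0$. A region $Q\subseteq K[s,s']$ is a* sweep *of that slab, with* direction $\mathbf u$ *and* step $|u_d|$, *if*

$$\mathbf x\in Q,\quad\lambda\ge0,\quad s\le h(\mathbf x+\lambda\mathbf u)\le s'\quad\Longrightarrow\quad\mathbf x+\lambda\mathbf u\in Q.$$

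The intersection of a sweep with a smaller slab is a sweep of that smaller slab. A slab $K[s,s]$ is trivially a sweep of step $1$. We always include the inequalities of $K$ in the description of a sweep, and we allow empty sweeps in partitions. The reflection $x_d\mapsto-x_d$ preserves normalization, so every construction below can be applied upside down.

### 4.3 The Steer Procedure

Fix a frame. For an affine function $\phi(\mathbf y,\tau)$, let $\dot\phi(\mathbf w)$ be the value of its linear part at $(\mathbf w,1)$.

Consider a binary tree with leaves numbered $1,\dots,k$ from left to right, and with an affine function $\phi_\nu$ at each inner node $\nu$. It partitions the space into $k$ regions: at $\nu$, a point goes left if $\phi_\nu<0$ and right otherwise. The Steer procedure modifies these functions as follows.

**Lemma 5.** *Let $z$ be an affine function, let $\theta=\tau-\tau_0$ with $\tau_0$ constant, and let $\mathbf w_1,\dots,\mathbf w_k\in\mathbb Q^n$. Put $\zeta_j=\dot z(\mathbf w_j)$. Assume that $\zeta_{j+1}-\zeta_j\ge\gamma>0$ for $j<k$, and that $|\dot\phi_\nu(\mathbf w_j)|\le R$ for all $\nu,j$. Replace each $\phi_\nu$ by*

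$$\psi_\nu=\phi_\nu+\frac{2R}{\gamma}\,(z-\bar\zeta_\nu\theta),\qquad\bar\zeta_\nu=\frac{\zeta_i+\zeta_{i+1}}2,$$

*where $i$ is the last leaf of the left subtree of $\nu$. Then the new regions $\Omega_1,\dots,\Omega_k$ satisfy $\Omega_j+\lambda(\mathbf w_j,1)\subseteq\Omega_j$ for all $\lambda\ge0$.*

*Proof.* We have $\dot\psi_\nu(\mathbf w_j)=\dot\phi_\nu(\mathbf w_j)+\frac{2R}\gamma(\zeta_j-\bar\zeta_\nu)$. If $j$ is in the left subtree of $\nu$, then $\zeta_j-\bar\zeta_\nu\le-\gamma/2$, so $\dot\psi_\nu(\mathbf w_j)\le0$. If $j$ is in the right subtree, then likewise $\dot\psi_\nu(\mathbf w_j)\ge0$. Hence moving along $(\mathbf w_j,1)$ preserves every test on the path to $j$. □

We shall use this lemma on sets where $z$ and $\theta$ are both small. On such a set, the walls hardly move.

### 4.4 The Trunk Procedure

A slab $T$ is a *trunk of radius* $\kappa$ if it is given with a frame in which

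$$B\times[0,1]\subseteq T\subseteq\kappa B\times[0,1].\tag{2}$$

**Proposition 1.** *A trunk of radius $d^{O(1)}$ can be cheaply cut into $d^{O(d)}$ consecutive slabs, each partitioned into $d^{O(d)}$ sweeps. These sweeps have step $d^{O(d)}$ and $m+O(d)$ inequalities.*

*Proof.* By Lemma 4, there is a velocity $\mathbf w_0$ of step $d^{O(d)}$ with $\|\mathbf w_0\|\le1/2$. Replacing $\mathbf y$ by $2(\mathbf y-\tau\mathbf w_0)$ preserves (2), with radius $2\kappa+1$. So we may assume that $\mathbf 0$ is a velocity of step $d^{O(d)}$, and that $\kappa=d^{O(1)}$ is an integer with $\kappa\ge d$. By symmetry, it suffices to treat $0\le\tau\le1/2$. Put

$$\varepsilon=\frac1{256n\kappa},\qquad G=\frac{\kappa^2}{\varepsilon},\qquad\eta=\frac{\varepsilon}{4\kappa}.$$

**(T1) Narrow cones.** Divide each facet of $B\subseteq\mathbb R^n$ into cubes of side $1/G$, and each cube into $(n-1)!$ simplices by ordering its coordinates. The cones over these simplices have disjoint interiors and cover $\mathbb R^n$. Their number is $d^{O(d)}$.

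We make them half-open, as in [12]. A point $\mathbf y$ is assigned to the cone whose interior contains $\mathbf y+(\xi,\xi^2,\dots,\xi^n)$ for all small $\xi>0$. This makes some facet inequalities strict and yields a partition of $\mathbb R^n$.

Let $C$ be one of the half-open cones, and let $\mathbf g_1,\dots,\mathbf g_n$ be the vertices of its simplex. Let $\mu_1,\dots,\mu_n$ be the coordinates in this basis, and put $r=\mu_1+\dots+\mu_n$. On the closure of $C$, we have

$$r(\mathbf y)=\|\mathbf y\|,\qquad\|\mathbf y-r(\mathbf y)\mathbf g_i\|\le r(\mathbf y)/G\quad(1\le i\le n).\tag{3}$$

The vectors $G\mathbf g_i$ are integral, so Cramer's rule gives $|\mu_j(\mathbf y)|\le n!\,G^n\|\mathbf y\|$ on $\mathbb R^n$.

**(T2) Short intervals.** Put $\rho(\tau)=\max\{\lambda\mid(\lambda\mathbf g_1,\tau)\in T\}$. This is a minimum of affine functions, with values in $[1,\kappa]$. The slice of $T$ at $\tau$ contains $B$, so its gauge function is $1$-Lipschitz. By (3), the gauge of $\mathbf y\in C$ differs from $r/\rho(\tau)$ by at most $r/G$. Since $\kappa/G=\varepsilon/\kappa$, we obtain, for $\mathbf y\in C$,

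$$r\le\rho(\tau)-\varepsilon\ \Longrightarrow\ (\mathbf y,\tau)\in T\ \Longrightarrow\ r\le\rho(\tau)+\varepsilon.$$

Cut $[0,1/2]$ at the multiples of $\eta$. For every cone, cut it also at the endpoints of the intervals $\{\tau\mid\rho(\tau)\ge j\varepsilon\}$, for the integers $1\le j\le\kappa/\varepsilon$. This gives $d^{O(d)}$ intervals.

Fix one of them, say $[\tau_0,\tau_1]$, and a cone $C$. There is a multiple $\rho_0\ge1-2\varepsilon$ of $\varepsilon$ such that $\rho_0+\varepsilon\le\rho\le\rho_0+2\varepsilon$ on the interval. Put $z=\rho_0-r$ and $\theta=\tau-\tau_0$. On $C\times[\tau_0,\tau_1]$, we have $0\le4\kappa\theta\le\varepsilon$ and

$$z\ge0\ \Longrightarrow\ (\mathbf y,\tau)\in T\ \Longrightarrow\ z\ge-3\varepsilon.\tag{4}$$

We now partition $T\cap(C\times[\tau_0,\tau_1])$ into $n+1$ sweeps.

**(T3) The inner part.** By (4), the part where $z\ge4\kappa\theta$ is a sweep in the direction $(\mathbf 0,-1)$. Let $E$ be the remaining part, where $z<4\kappa\theta$. On $E$, we have

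$$-3\varepsilon\le z<\varepsilon,\qquad1/2\le r\le\kappa.\tag{5}$$

**(T4) The outer part.** For $1\le i\le n$, apply Lemma 4 to $-(2\kappa+2i)\mathbf g_i+\frac1{2n}\sum_j\mathbf g_j$, with error at most $1/(2n\cdot n!\,G^n)$. We obtain velocities of step $d^{O(d)}$ of the form

$$\mathbf w_i=-(2\kappa+2i)\mathbf g_i+\mathbf o_i,\qquad0\le\mu_j(\mathbf o_i)\le1/n\quad(1\le j\le n).$$

In particular, $\|\mathbf o_i\|=r(\mathbf o_i)\le1$ and $|\mu_j(\mathbf w_i)|\le4\kappa$. The numbers $\zeta_i=\dot z(\mathbf w_i)=2\kappa+2i-r(\mathbf o_i)$ lie in $[0,4\kappa]$ and satisfy $\zeta_{i+1}-\zeta_i\ge1$.

Consider the tree which sends a point to the first $i<n$ such that $\phi_i=\frac1{4n}-\mu_i$ is negative, and to the leaf $n$ if there is none. Apply Lemma 5 with $\gamma=1$ and $R=4\kappa$, and put $Q_i=E\cap\Omega_i$. By (5), on $E$ we have

$$|\psi_i-\phi_i|\le8\kappa\cdot4\varepsilon=\frac1{8n}.$$

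Hence $\mu_i\ge\frac1{8n}$ on $Q_i$ for $i<n$. On $Q_n$, we have $\mu_j\le\frac3{8n}$ for $j<n$, so $\mu_n\ge\frac12-\frac38\ge\frac1{8n}$.

**(T5) Each $Q_i$ is a sweep.** Move $(\mathbf y,\tau)\in Q_i$ by $\lambda(\mathbf w_i,1)$, where $0\le\lambda\le\tau_1-\tau\le\eta$. We check the four conditions defining $Q_i$.

- The point stays in $\Omega_i$, by Lemma 5.
- The inequality $z<4\kappa\theta$ persists, since $\zeta_i\le4\kappa$.
- The point stays over $C$. Indeed, $\mu_j$ does not decrease for $j\ne i$, while $\mu_i$ decreases by at most $4\kappa\eta=\varepsilon<\frac1{8n}$.
- The point stays in $T$. Indeed, $\lambda^*=r(\mathbf y)/(2\kappa+2i)$ satisfies $\eta\le\frac1{8\kappa}\le\lambda^*\le\frac12$, by (5). By (3), $\|\mathbf y+\lambda^*\mathbf w_i\|\le\kappa/G+\frac12\le1$. As $\tau+\lambda^*\le1$, the point reached at $\lambda^*$ is in $T$, by (2). We conclude by convexity.

Every number used above is obtained through a bounded number of linear programs, matrix operations and calls to Lemma 4. So the construction is cheap. □

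### 4.5 The Cap Procedure

Near its lowest point, $K$ may have slices of arbitrarily many scales, which a bounded number of trunks cannot cover. We treat that part in one step, using the fact that it is thin.

**Notation 2** *Let $(\mathbf c_0,U_0)$ be a rounding of $K_{N/2}$. We put*

$$\kappa_1=4\kappa_0,\qquad\iota=\lceil\log_2(16\kappa_1)\rceil,\qquad k=2^{n\iota},\qquad\delta=\frac1{6144\,\kappa_1^2k}.$$

*Both $k$ and $1/\delta$ are $d^{O(d)}$.*

**Proposition 2.** *Let $0<s<N/2$ be rational, with $\delta U_0B\not\preceq K_s$. Then $K[0,s]$ can be cheaply partitioned into $k$ sweeps of step $d^{O(d)}$, each with $m+O(d\log d)$ inequalities.*

*Proof.* **(C1) A frame.** We use the frame of $K[0,N/2]$ given by $U_0$ and an affine map $\mathbf c$ such that $\mathbf c(0)$ is a vertex of $K_0$ and $\mathbf c(N/2)=\mathbf c_0$. In this frame, $K$ contains $B\times\{1\}$. For $0\le\tau\le1$, the slice at $\tau$ contains $\mathbf 0$ and, by Lemma 2(1), fits in a translate of $2\kappa_0B$. So the frame has radius $\kappa_1$.

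The *cap* $K[0,s]$ is the part where $\tau\le\alpha=2s/N$. Since $\alpha U_0B\preceq K_s$, we have $\alpha<\delta$.

**(C2) A small function.** Lemma 1(2) gives $z=\boldsymbol\ell^T\mathbf y+z_0$, with $\|\boldsymbol\ell\|_1=1$, such that $|z|\le\kappa_0\delta$ on the slice $\tau=\alpha$. The segment from a point $(\mathbf y,\tau)$ of the cap to $(\mathbf 0,1)$ meets this slice at $\frac{1-\alpha}{1-\tau}\mathbf y$, which is within $\kappa_1\alpha$ of $\mathbf y$. Hence

$$|z|\le2\kappa_1\delta\quad\text{on the cap.}\tag{6}$$

**(C3) Velocities.** Bisect the cube $\kappa_1B$ repeatedly, $\iota$ times in each coordinate. This gives a tree of depth $n\iota=O(d\log d)$, whose functions have the form $y_i-\text{constant}$. Its leaves correspond to $k$ cubes of side at most $1/8$, with centers $\mathbf p_1,\dots,\mathbf p_k$.

Choose $\mathbf e\in\{-1,1\}^n$ with $\boldsymbol\ell^T\mathbf e=1$, and put

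$$\mathbf w_j^*=-\mathbf p_j+\Big(z(\mathbf p_j)+\frac j{4k}\Big)\mathbf e,\qquad\text{so that}\quad\boldsymbol\ell^T\mathbf w_j^*=z_0+\frac j{4k}.$$

Lemma 4 gives velocities $\mathbf w_j$ of step $d^{O(d)}$ with $\|\mathbf w_j-\mathbf w_j^*\|\le\frac1{16k}$. The numbers $\zeta_j=\boldsymbol\ell^T\mathbf w_j$ then satisfy $\zeta_{j+1}-\zeta_j\ge\frac1{8k}$. Since the cap is not empty, (6) gives $|z(\mathbf p_j)|\le2\kappa_1+1$. Thus $\|\mathbf w_j\|\le4\kappa_1$ and $|\zeta_j|\le4\kappa_1$.

**(C4) Sweeps.** Apply Lemma 5 with $\theta=\tau$, $\gamma=\frac1{8k}$ and $R=4\kappa_1$. Let $Q_j$ be the intersection of the cap with $\Omega_j$. On the cap, we have

$$|\psi_\nu-\phi_\nu|\le64\kappa_1k\,(2\kappa_1\delta+4\kappa_1\delta)=\tfrac1{16}.$$

So every $(\mathbf y,\tau)\in Q_j$ satisfies $\|\mathbf y-\mathbf p_j\|\le\frac18$, and then $|z(\mathbf p_j)|\le\frac18+2\kappa_1\delta$ by (6). Consequently,

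$$\|\mathbf y+(1-\tau)\mathbf w_j\|\le\tfrac18+\big(\tfrac18+2\kappa_1\delta+\tfrac14\big)+\tfrac1{16}+4\kappa_1\delta<1.$$

The ray from $(\mathbf y,\tau)$ along $(\mathbf w_j,1)$ therefore reaches $B\times\{1\}\subseteq K$. By convexity, it stays in the cap up to $\tau=\alpha$. By Lemma 5, it stays in $\Omega_j$. Hence $Q_j$ is a sweep. □

### 4.6 The Sweeps Procedure

**Proposition 3.** *For a normalized polytope $K$, one can cheaply compute $d^{O(d)}$ sweeps whose integer points partition $K\cap\mathbb Z^d$. Each has step $d^{O(d)}$ and $m+O(d\log d)$ inequalities, and the ends of its slab are lattice heights.*

*Proof.* We use the following criterion. Suppose that $VB\preceq K_s$ and $VB\preceq K_{s'}$ for a non-singular matrix $V$, and that every slice of $K[s,s']$ fits in a translate of $\lambda VB$. Then $K[s,s']$ is a trunk of radius $2\lambda$. Indeed, one finds the two translates of $VB$ by linear programming and interpolates their centers.

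Put $s_j=2^{-j}N/(2d)$, and let $J\ge0$ be the least index with $s_J<1$. By Lemma 2(1), the criterion applies to $K[s_0,N-s_0]$ with $V=U_0/d$ and $\lambda=2d\kappa_0$. By symmetry, it remains to treat $K[0,s_0]$.

Put $\sigma=1/(8d\kappa_0)$ and $j=0$. While $j<J$ and $\delta U_0B\preceq K_{s_j}$, do the following.

- (S1) Compute a rounding $(\mathbf c,U)$ of $K_{s_j}$.
- (S2) Find the largest $j'\le J$ with $\sigma UB\preceq K_{s_{j'}}$.
- (S3) Record the slab $K[s_{j'},s_j]$ and replace $j$ by $j'$.

Since $\frac12K_{s_j}\preceq K_{s_{j+1}}$, we have $j'>j$. Put $\omega=2d/(2d-1)$, so that $\omega^n\le2$. Lemma 2(1) gives $K_s\preceq\omega K_{s_j}$ for $s\le s_j$. Hence the criterion applies to the recorded slab, with $V=\sigma U$ and $\lambda=2\kappa_0/\sigma=d^{O(1)}$.

We bound the number of iterations. If $j'<J$, then $2\sigma UB\not\preceq K_{s_{j'}}$, by maximality of $j'$. Apply Lemma 1(2) in the coordinates $U^{-1}\mathbf x'$. It gives a form along which $K_{s_{j'}}$ has width at most $4\sigma\kappa_0=1/(2d)$, while $\omega K_{s_j}$ has width at least $2$. Lemma 2(3) yields

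$$\operatorname{vol}(K_{s_{j'}})\le\frac n{4d}\,\omega^n\operatorname{vol}(K_{s_j})\le\tfrac12\operatorname{vol}(K_{s_j}).$$

The initial volume is at most $(2\kappa_0)^n\operatorname{vol}(U_0B)$, and the loop condition requires a volume of at least $\delta^n\operatorname{vol}(U_0B)$. So there are at most $1+n\log_2(2\kappa_0/\delta)=O(d^2\log d)$ iterations. Each depends on the previous ones only through the index $j\le J=d^{O(1)}\beta$, so bit sizes do not accumulate.

If the loop stops with $j=J$, then $[0,s_J]$ contains at most one lattice height, and the slab reduced to that height is a sweep. Otherwise, Proposition 2 applies to $K[0,s_j]$. We apply Proposition 1 to all the trunks.

We now have $d^{O(d)}$ slabs with disjoint interiors, each partitioned into sweeps, and covering all the lattice heights in $[0,N]$. Assign each of these heights to the first slab containing it, in increasing order. Shrink every slab to the range of its assigned heights, and discard those with none. □

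### 4.7 The SweepSolve Procedure: Algorithm

For a sweep of step $p$ and direction $\mathbf u$, its *final heights* are the last $p$ lattice heights of its slab met when moving along $\mathbf u$, or all of them if there are fewer than $p$.

**Algorithm 1** SweepSolve($\mathbf A\mathbf x\le\mathbf b$)

1. If $K$ is empty, **return** no cell. Otherwise, delete the inequalities with zero left-hand side.
2. If $d=1$, **return** the interval $K\cap\mathbb Z$, unless it is empty. If it is bounded, write it as $x=q+t$, $0\le t\le v$.
3. **case** $K$ is unbounded:
   - (a) Find a primitive $\mathbf u\in\mathbb Z^d$ with $\mathbf A\mathbf u\le\mathbf 0$. Make it the first unit vector by a unimodular change of coordinates.
   - (b) Call SweepSolve, in $x_2,\dots,x_d$, on the inequalities not involving $x_1$.
   - (c) Extend each returned cell by $x_1=t_1$ and by the inequalities involving $x_1$.
4. **case** $K$ is bounded:
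   - (a) Add $1/2$ to each entry of $\mathbf b$, normalize by Lemma 3, and apply Proposition 3.
   - (b) For each sweep $Q$, of direction $\mathbf u$, and each of its final heights, call SweepSolve on the slice of $Q$ at that height.
   - (c) View each returned cell as a family of points $\mathbf x^0(t_2,\dots,t_d)\in Q$. Put $\mathbf x=\mathbf x^0-t_1\mathbf u$. Add $t_1\ge0$ and the inequalities $\mathbf a^T\mathbf x\le b$ of $Q$ with $\mathbf a^T\mathbf u<0$.
5. **return** all the cells so obtained, in the original coordinates.

**Theorem 1.** *For every $K$ as in Notation 1, Algorithm 1 returns a partition of $K\cap\mathbb Z^d$ into at most $d^{O(d^2)}$ cells, within*

$$d^{O(d^2)}\,(m\log L)^{O(1)}$$

*bit operations. Each cell has $O(dm+d^3\log d)$ inequalities and satisfies $|\det\mathbf P|\le d^{O(d^2)}$. If $K$ is bounded, the only lower bound of each variable $t_i$ is $t_i\ge0$.*

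*Proof.* Each recursive call lowers the dimension, so the algorithm terminates. We prove correctness by induction on $d$, the case $d=1$ being clear.

In Step 3, every inequality involving $x_1$ is a lower bound of $x_1$. Hence every integer solution of the other inequalities extends, by taking $x_1$ large. The extended systems are therefore extensible, and the cells partition $K\cap\mathbb Z^d$.

In Step 4, the change of $\mathbf b$ makes $K$ full-dimensional, keeps it bounded and preserves its integer points. Let $Q$ be a sweep with direction $\mathbf u$. By Definition 4, every integer point of $Q$ is uniquely of the form $\mathbf x^0-t_1\mathbf u$, where $t_1$ is a non-negative integer and $\mathbf x^0$ is an integer point of $Q$ at a final height.

Conversely, for such $\mathbf x^0$ and $t_1$, the inequalities of $Q$ with $\mathbf a^T\mathbf u\ge0$ hold automatically at $\mathbf x^0-t_1\mathbf u$. The other ones are those added in Step 4(c), and they are upper bounds of $t_1$. So the sets built from $Q$ partition its integer points. Their systems are extensible, since $t_1=0$ is always a solution. Finally, $|\det\mathbf P|$ is multiplied by the step of $Q$, so $\mathbf P$ is non-singular.

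We turn to the estimates. By Proposition 3, each call makes $d^{O(d)}$ recursive calls, and all steps are $d^{O(d)}$. This bounds the number of calls, the number of cells and $|\det\mathbf P|$ by $d^{O(d^2)}$.

Every call has $m+O(d^2\log d)$ inequalities, and a cell collects inequalities from $d$ calls. Bit sizes are multiplied by $d^{O(1)}$ per level, so they stay within $d^{O(d)}\log L$. The same bound holds after composing the changes of variables. Thus each call costs $2^{O(d^2)}(m\log L)^{O(1)}$ bit operations, and so does the assembly of each cell. □

## 5 Unimodular Cells

Sublattices appear in Algorithm 1 only because a sweep may have step larger than $1$. We avoid them by splitting each sweep in the manner of Pugh's dark and grey shadows [15]. The grey part of a sweep lies in its final heights, whose number does not depend on $L$.

**Theorem 2.** *For every $K$ as in Notation 1, one can partition $K\cap\mathbb Z^d$ into at most $d^{O(d^2)}m^{\lfloor d/2\rfloor}$ unimodular cells, within $d^{O(d^2)}m^{O(d)}(\log L)^{O(1)}$ bit operations. If $K$ is bounded, each cell has exactly one lower bound and one upper bound for each variable.*

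*Proof.* Step 3 of Algorithm 1 preserves unimodularity and the number of cells. So we may assume that $K$ is a non-empty polytope.

We first describe a replacement for Steps 4(b) and 4(c). Let $Q$ be a sweep of $K[s,s']$, with $m'$ inequalities. We may assume that its direction $\mathbf u$ is primitive and, by symmetry, that $u_d=p>0$. Let $\pi(\mathbf x)$ be the point of height $s'-p$ on the line $\mathbf x+\mathbb R\mathbf u$.

*Points of $Q$ with $\pi(\mathbf x)\notin Q$.* By Definition 4, they have height greater than $s'-p$. Sort the integer ones by their height and by the first inequality of $Q$ that $\pi(\mathbf x)$ violates. This gives at most $pm'$ bounded regions in $d-1$ variables, each with at most $2m'$ inequalities. Decompose them recursively. Extend each cell by $x_d=\text{constant}+t_1$ and $0\le t_1\le0$.

*Points of $Q$ with $\pi(\mathbf x)\in Q$.* Choose unimodular coordinates in which $\mathbf u$ is the first unit vector. The condition $\pi(\mathbf x)\in Q$ defines a bounded region $D$ in $x_2,\dots,x_d$. Over each point of $D$, the sweep contains the closed segment from $\pi(\mathbf x)$ to $\pi(\mathbf x)+\mathbf u$. Hence every integer point of $D$ extends to an integer point of $Q$.

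Write $Q$ with weak integer inequalities. Split $D$ according to which lower bound of $x_1$ is largest and which upper bound is smallest, breaking ties by index. This gives at most $m'^2$ regions, each with at most $2m'$ inequalities. Decompose them recursively. Extend each cell by $x_1=t_1$ and the two selected bounds.

This procedure returns a partition into unimodular cells of the required shape. If it starts with $O(d)$ inequalities, then every call has $2^{O(d)}$ inequalities and makes $d^{O(d)}$ recursive calls. It then returns $d^{O(d^2)}$ cells, and bit sizes grow as in Theorem 1.

It remains to reduce to $O(d)$ inequalities. Replace each $b_i$ by $b_i+\xi^i$, for a small enough $\xi>0$ of polynomial bit size. This standard perturbation gives a simple full-dimensional polytope with the same integer points. By McMullen's Upper Bound Theorem (see [7]), it has at most $2m^{\lfloor d/2\rfloor}$ vertices. Each vertex lies in $d!$ complete flags of faces.

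Hence the relatively open simplices of the barycentric subdivision partition the polytope into $d^{O(d)}m^{\lfloor d/2\rfloor}$ regions, each with $O(d)$ inequalities. They can be computed within $m^{O(d)}(\log L)^{O(1)}$ bit operations. We apply the above procedure to each of them. □

**Proposition 4.** *For every $d\ge2$, there is $c_d>0$ with the following property. For every $m>d$, there is a rational polytope with $m$ facets whose set of integer points is not a union of fewer than $c_dm^{\lfloor d/2\rfloor}$ unimodular cells having $2d$ inequalities each.*

*Proof.* Let $K$ be a rational polytope dual to a cyclic polytope with $m$ vertices. Its number $V$ of vertices is at least $m^{\lfloor d/2\rfloor}$ times a positive constant depending on $d$, see [7]. Let $X$ be a box containing $K$.

Suppose that, for infinitely many positive integers $\lambda$, the set $\lambda K\cap\mathbb Z^d$ is a union of $e$ cells $R_i^\lambda\cap\mathbb Z^d$, where each polyhedron $R_i^\lambda$ has $2d$ inequalities. Along a subsequence, each $X\cap\lambda^{-1}R_i^\lambda$ converges in the Hausdorff metric to a compact convex set $R_i$.

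The points of $\lambda^{-1}\mathbb Z^d$ become dense, so the $R_i$ cover $K$. Since they are closed and finitely many, the full-dimensional ones already cover $K$. Each of these is contained in $K$. Otherwise, a fixed ball outside $K$ would lie in $\lambda^{-1}R_i^\lambda$ for large $\lambda$ in the subsequence, and would contain a point of $\lambda^{-1}\mathbb Z^d$.

Passing to the limit in the normalized inequalities shows that each full-dimensional $R_i$ has at most $4d$ facets, hence at most $2^{4d}$ vertices. Every vertex of $K$ is a vertex of one of them. Therefore $e\ge V/2^{4d}$, and $\lambda K$ has the required property for all large $\lambda$. □

We do not know whether a bound depending on $d$ alone holds for unimodular cells with arbitrarily many inequalities.
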